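# Impulsive Control for G-AIMD Networks: A Two-Thirds Power Law for the Cost of Hard Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by congestion control in networks with many bottlenecks, we compare hard and time-averaged capacity constraints for Generalized Additive Increase Multiplicative Decrease (G-AIMD) users with growth exponents below one, under the time average α-fairness criterion. Suppose that every route has at most $d$ links and every link carries at least $n\ge d$ users. For all $d$ above a constant, we first construct networks of identical users on which every policy obeying the hard constraints loses at least a constant times $\min\{d^{2/3},\sqrt n\}/n$ per user. Then we prove that this is the worst case, up to a factor of order $\log^{5/2}n$, over networks of any size and topology whose user parameters and optimal relaxed thresholds lie in fixed compact ranges. If, in addition, all users have the same optimal period, the upper bound holds with $\sqrt d$ in place of $d^{2/3}$.

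## I. Introduction

The sending rate of a TCP connection follows a saw-tooth: it grows until a congestion signal arrives and then drops by a fixed factor. G-AIMD dynamics [2] model this with a power-law increase. A controller that chooses the signal times can stagger the teeth of different users and keep a link almost full. Its performance is naturally measured by the time average of the α-fairness function [3], [4], [5].

Avrachenkov, Piunovskiy and Zhang [1] studied this problem on one link. They showed that threshold policies are optimal when the capacity constraint is relaxed to a time average. For the hard constraint they proposed an index policy in the spirit of Whittle [6]. With many identical users it asymptotically attains the relaxed value, from every initial state for additive increase and from states near equilibrium for other sublinear growth laws. Their formula for the equilibrium gives a loss of order $1/n$ per user with $n$ users. They left the case of several constraints open.

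The gap between hard and relaxed constraints has been studied extensively for finite-state restless bandits [7], [8], [9]. With several constraints, Goldsztajn and Avrachenkov [10] obtained a vanishing gap for identical arms. Zhang, Hong and Wang [11] obtained $O(1/\sqrt N)$ for $N$ heterogeneous arms under a mixing assumption. These results keep the number of constraints fixed, and they do not cover deterministic saw-teeth, which have a continuous state and do not mix. We know of no earlier matching bounds in terms of the number of constraints that a user faces.

In a network, one choice of phases must balance all links at once, which suggests a discrepancy problem. Objects that each belong to at most $d$ sets can be two-coloured so that every set has imbalance $O(\sqrt d)$. This was conjectured by Beck and Fiala [12] and proved by Guo, Fang and Lu [13]. One might therefore expect a loss of $\sqrt d/n$ per user. We show that the correct exponent is $2/3$.

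The reason is that users on different routes pay different prices, so even identical users have different optimal periods. Informally, take $K$ classes of about $d$ users each, with frequencies $1/K$ apart. If the classes drift past each other, their imbalances add up to $\sqrt{Kd}$. Locking neighbouring classes together costs $K^{-2}$ per user, or $d/K$ in total. At $K=d^{1/3}$ both costs equal $d^{2/3}$.

The paper proceeds as follows. Section II formulates the problem. Section III solves the relaxed problem and describes its nearly optimal trajectories. Section IV proves the lower bound for identical users (Theorem 1). It holds for all policies, and so limits every extension of the index policy to networks. Section V proves the upper bound for heterogeneous users with bounded parameters and thresholds (Theorem 2). Section VI lists open questions.

Several ideas are borrowed. The lower bound uses a concentration and net argument familiar from Euclidean sections of $\ell_1$. The upper bound uses Nikolov's theorem on vector colourings [14], the dimension counting of [12], and Bansal's idea of moving in random directions given by a vector colouring [15]. Its main new ingredient is a vector colouring that varies slowly in time (Lemma 5).

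## II. Model and problem formulation

There are $N$ users and $m$ links. Link $\ell$ has capacity $c_\ell>0$ and carries a set $V_\ell$ of users. As in [3], a route is any nonempty set of links, and we write $\ell\ni k$ for $k\in V_\ell$. In a *$(d,n)$-network*, every route has at most $d$ links and $|V_\ell|\ge n$ for every $\ell$.

The rate of user $k$ evolves between impulses and at an impulse according to
$$\frac{dx_k}{dt}=a_kx_k^{\gamma_k},\qquad x_k(t+0)=b_kx_k(t),\tag{1}$$
where $a_k>0$, $b_k\in(0,1)$ and $\gamma_k\in[0,1)$. The initial rates are arbitrary positive numbers.

**Definition 1.** A policy assigns to each user a nondecreasing sequence of impulse times in $[0,\infty]$ that tends to infinity. Impulses may coincide. The sequences may be random, with any joint law.

Fix $\alpha>0$, and let $U(x)=x^{1-\alpha}/(1-\alpha)$, or $U(x)=\log x$ if $\alpha=1$. The objective is
$$J=\sum_{k=1}^N\liminf_{\tau\to\infty}\frac1\tau\,\mathbb E\int_0^\tau U(x_k(t))\,dt .$$
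Let $J_H$ be its supremum under the hard constraints
$$\sum_{k\in V_\ell}x_k(t)\le c_\ell\quad\text{for all }\ell\text{ and all }t>0.\tag{2}$$
Let $J_R$ be its supremum when only the upper long-run expected average of each sum in (2) must be at most $c_\ell$. We study the gap per user,
$$\Delta=(J_R-J_H)/N .$$

It is convenient to describe a user by its *level* $y=x^{1-\gamma}/(a(1-\gamma))$ and to write $x=X(y)$. The level grows at unit speed, and an impulse multiplies it by $\beta=b^{1-\gamma}$. The threshold policy with threshold $x=X(y)$ has period $(1-\beta)y$, mean rate $\kappa x$ and mean utility $\bar U(x)$, where
$$\kappa=\frac1{1-\beta}\int_\beta^1u^{\frac1{1-\gamma}}du,\qquad \bar U(x)=\frac1{1-\beta}\int_\beta^1U\big(xu^{\frac1{1-\gamma}}\big)du .$$
The derivative $\bar U'(x)$ is a positive multiple of $x^{-\alpha}$. Hence the program
$$J^*=\max\Big\{\sum_k\bar U_k(x_k):\ \sum_{k\in V_\ell}\kappa_kx_k\le c_\ell\ \text{ for all }\ell\Big\}\tag{3}$$
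has a unique solution $\bar x$, with positive coordinates. A feasible point is the solution exactly when there are link prices $p_\ell\ge0$, vanishing on slack links, such that
$$\bar U_k'(\bar x_k)=\kappa_kq_k,\qquad q_k=\sum_{\ell\ni k}p_\ell.\tag{4}$$
We write $\bar y_k$, $T_k=(1-\beta_k)\bar y_k$ and $\mu_k=\kappa_k\bar x_k$ for the corresponding level, period and mean rate.

**Assumption 1.** For a fixed $\Lambda$ and all $k$, we have $a_k,\bar x_k\in[1/\Lambda,\Lambda]$, $b_k\in[1/\Lambda,1-1/\Lambda]$ and $\gamma_k\in[0,1-1/\Lambda]$.

Constants $C,C_0,C_1,\dots$ depend only on $\alpha$ and $\Lambda$, and $C$ may change from line to line. We write $A\lesssim B$ for $A\le CB$. In Sections III and IV, the terms $O(1)$ and $O(1/\tau)$ may depend on the network and the initial state, but they are uniform in $\tau$ and in the trajectory.

## III. Control in the relaxed case

Put $g_k=\bar U_k(\bar x_k)-q_k\mu_k$, and define the regret of user $k$ by
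$$\mathcal E_k(\tau)=\int_0^\tau\big(g_k-U(x_k)+q_kx_k\big)\,dt .$$
Since $J^*=\sum_kg_k+\sum_\ell p_\ell c_\ell$, every trajectory satisfies
$$\tau J^*-\sum_k\int_0^\tau U(x_k)\,dt=\sum_k\mathcal E_k(\tau)+\sum_\ell p_\ell\int_0^\tau\Big(c_\ell-\sum_{k\in V_\ell}x_k\Big)dt.\tag{5}$$

The next lemma says that a user with small regret follows the optimal saw-tooth with a slowly drifting phase. We drop the index $k$. Let $P(\vartheta)=X(\beta\bar y+T\{\vartheta\})$, where $\{\cdot\}$ denotes the fractional part.

**Lemma 1.**

(a) Every trajectory satisfies $\mathcal E(\tau)\ge-O(1)$.

(b) If (2) holds, then on $[0,\tau]$ one can write $x=P(\vartheta)+\xi+\zeta$, with $\vartheta$ continuous and piecewise linear, so that $\delta=\vartheta'-1/T$ satisfies
$$\int_0^\tau(\delta^2+\xi^2+|\zeta|)\,dt\le C\,\mathcal E(\tau)+O(1).$$

*Proof.* Let $\omega(y)=g-U(X(y))+qX(y)$. As $y\to0$, this tends to $g>0$ if $\alpha<1$, and to $+\infty$ otherwise. Choose constants $0<y_*\le\bar y/2$ and $\omega_*>0$ with $\omega\ge\omega_*$ on $(0,y_*]$. Let $\tilde\omega\le\omega$ equal $\omega_*$ on $(0,\beta y_*)$ and $\omega$ elsewhere. Put $\Gamma(y)=\int_{\beta y}^y\tilde\omega$.

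For $y\le y_*$ we have $\Gamma(y)\gtrsim y$. For $y\ge y_*$,
$$\Gamma(y)=(1-\beta)y\,\big[g-\bar U(X(y))+q\kappa X(y)\big].$$
As a function of $X(y)$, the bracket has positive second derivative. By (4), its minimum is zero and is attained at $\bar x$. Therefore
$$\Gamma(y)\gtrsim\begin{cases}(y-\bar y)^2,&|y-\bar y|\le T/4,\\ y\,(1+X(y)),&\text{otherwise.}\end{cases}\tag{6}$$

Let $y_i$ be the level just before the $i$th impulse in $[0,\tau)$. The function $y\mapsto\int_0^y\tilde\omega$ is bounded below. Along a trajectory it has time derivative $\tilde\omega(y(t))$, and it drops by $\Gamma(y_i)$ at the $i$th impulse. Hence
$$\mathcal E(\tau)\ge\sum_i\Gamma(y_i)-O(1),\tag{7}$$
which proves (a).

Call impulse $i$ *good* if $|y_i-\bar y|\le T/4$, and *bad* otherwise. Call the interval between consecutive impulses $i$ and $i+1$ good if both impulses are good. Its length $y_{i+1}-\beta y_i$ then lies in $[T/2,3T/2]$. Let $\vartheta(0)=0$, let $\vartheta$ increase linearly by one on each good interval, and keep it constant elsewhere. Assign $x-P(\vartheta)$ to $\xi$ on good intervals and to $\zeta$ elsewhere.

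Inside a good interval, $|\delta|+|\xi|\lesssim|y_i-\bar y|+|y_{i+1}-\bar y|$. By (6), this interval contributes at most $C(\Gamma(y_i)+\Gamma(y_{i+1}))$ to the integral in (b).

On the other intervals the integrand is at most $C(1+x)$. An interval ending at impulse $i$ has length at most $y_i$, so it contributes at most $Cy_i(1+X(y_i))$. If impulse $i$ is bad, this is at most $C\Gamma(y_i)$. If it is good, this is at most $C$, and we charge it to the first bad impulse after the previous good one. That bad impulse has level at least $3\beta\bar y/4$, so $\Gamma\gtrsim1$ there, and it is charged only once in this way.

There remain the interval ending at the first good impulse and the interval after the last impulse. They contribute $O(1)$ because $x$ is bounded. Now (7) gives (b). □

As a first consequence, the solution of the relaxed problem in [1] carries over to networks.

**Proposition 1.** $J_R=J^*$, and the thresholds $\bar x_k$ attain this value.

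*Proof.* These thresholds satisfy the relaxed constraints and earn $J^*$. For the converse, take expectations in (5), apply Lemma 1(a), divide by $\tau$ and let $\tau\to\infty$. □

## IV. Lower bound for hard constraints

In this section all users have the same parameters $(a,b,\gamma)$. Changing the unit of time affects neither $J_R$ nor $J_H$, so we assume that the threshold $1$ has period $1$. Let $\lambda$ be the route price for which (4) gives this threshold.

For an integer $K\ge1$ and $0\le j<K$, put
$$D=K^3,\qquad f_j=1+\frac j{2K},\qquad\lambda_j=\lambda f_j^{\alpha/(1-\gamma)}.$$
The price $\lambda_j$ gives the threshold $f_j^{-1/(1-\gamma)}$ and the period $1/f_j$.

Let $P_j$ be the corresponding saw-tooth, $\mu_j$ its mean, and $\hat P_j=\int_0^1P_j(\vartheta)e^{-2\pi\mathrm i\vartheta}d\vartheta$. Since $P_0$ is strictly increasing on $[0,1)$, we have $\operatorname{Im}\hat P_0>0$. Also $P_j=f_j^{-1/(1-\gamma)}P_0$, so $1\lesssim|\hat P_j|\lesssim1$.

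We first choose routes on which no constant phases can balance the links.

**Lemma 2.** There is an integer constant $C_0$ such that, with $M=C_0D$, there are matrices $A_0,\dots,A_{K-1}\in\{\pm1\}^{M\times D}$ with the following properties. For $v=(v_0,\dots,v_{K-1})\in(\mathbb C^D)^K$, let
$$\mathcal N(v)=\frac1{2KM}\int_0^{2K}\Big\|\sum_j\hat P_jA_jv_j\,e^{2\pi\mathrm if_jt}\Big\|_1dt .$$

(a) The operator norms satisfy $\|A_j\|\lesssim\sqrt M$, and $\mathcal N(v)\lesssim\|v\|_2$ for all $v$.

(b) $\mathcal N(v)\gtrsim\sqrt{KD}$ whenever all coordinates of $v$ have modulus one.

*Proof.* Take independent uniform signs and $M\ge D$. The constants below do not depend on $C_0$. The first bound in (a) fails with probability at most $2Ke^{-M}$, by [17, Thm. 4.4.5]. The exponentials are orthogonal on $[0,2K]$, so the Cauchy–Schwarz inequality gives
$$\mathcal N(v)^2\lesssim\frac1M\sum_j\|A_jv_j\|_2^2.\tag{8}$$
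Thus the first bound in (a) implies the second.

Fix $v$ as in (b). Khintchine's inequality gives $\mathbb E\mathcal N(v)\gtrsim\sqrt{KD}$. As a function of the matrix entries, $\mathcal N(v)$ is a seminorm, and by (8) its Euclidean Lipschitz constant is at most $C\sqrt{D/M}$.

Talagrand's inequality [16] states that a convex $L$-Lipschitz function of independent signs deviates from its mean by $u$ or more with probability at most $Ce^{-u^2/(CL^2)}$. Hence $\mathcal N(v)$ is below half its mean with probability at most $Ce^{-KM/C}$.

Apply this to the $Q^{KD}$ vectors whose coordinates are $Q$th roots of unity. Every $v$ in (b) is within distance $\pi\sqrt{KD}/Q$ of one of them. For a large constant $Q$, part (a) therefore extends the lower bound to all such $v$. The total failure probability is at most $2Ke^{-M}+CQ^{KD}e^{-KM/C}$, which is below one if $C_0$ is large. □

The network has $K$ classes of $D$ users each, together with $n$ background users. Its links and prices are as follows.

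- For $1\le r\le M$ there are two links, $(r,+)$ and $(r,-)$, each with price $\lambda/M$. User $i$ of class $j$ crosses the one whose sign is $A_j(r,i)$.
- For $1\le j<K$ there is a link with price $\lambda_j-\lambda_{j-1}$, crossed by classes $j,\dots,K-1$.
- The background users cross all links.

A user of class $j$ pays $\lambda_j$, and a background user pays $\lambda+\lambda_{K-1}$. Define the thresholds by (4), and set each capacity equal to the resulting mean load. These thresholds then solve (3). They lie in a compact subinterval of $(0,\infty)$ that does not depend on $K$ or $n$.

**Theorem 1.** Fix $\alpha>0$, $a>0$, $b\in(0,1)$ and $\gamma\in[0,1)$. There are $d_0$, $\Lambda$ and $C$, depending only on these parameters, with the following property. For all $d\ge d_0$ and $n\ge1$, some $(d,n)$-network of at most $2n$ identical $(a,b,\gamma)$-users satisfies Assumption 1 and has, for every initial state,
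$$\Delta\ge\frac{\min\{d^{2/3},\sqrt n\}}{Cn}.$$

*Proof.* Let $d_0=2C_0+1$, and take the largest $K$ with $2C_0K^3+K\le d$ and $K^4\le n$. The network above is then a $(d,n)$-network with $N\le2n$, and $K^2\gtrsim\min\{d^{2/3},\sqrt n\}$. It suffices to show that $J_R-J_H\gtrsim K^2$.

*Step 1: imbalance wastes capacity.* Fix a trajectory satisfying (2) and a horizon $\tau$ that is a multiple of $2K$. For a function $Y$ with values in $\mathbb C^M$, write
$$\langle Y\rangle=\frac1{\tau M}\int_0^\tau\|Y(t)\|_1\,dt .$$
Let $x_j(t)\in\mathbb R^D$ be the rates of class $j$, and put $Y=\sum_jA_j(x_j-\mu_j)$. Here and below, scalar operations act coordinatewise.

The coordinate $Y_r$ is the unused capacity of $(r,-)$ minus that of $(r,+)$. Both are nonnegative, so their sum is at least $|Y_r|$.

Apply Lemma 1(b) to the $KD$ class users, and collect the resulting functions into vectors $\vartheta,\delta,\xi,\zeta$. Put
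$$G=\langle Y\rangle+\frac1\tau\int_0^\tau\big(\|\delta\|_2^2+\|\xi\|_2^2+\|\zeta\|_1\big)dt .$$
By (5) and Lemma 1,
$$J_R-\frac1\tau\sum_k\int_0^\tau U(x_k)\,dt\ge G/C-O(1/\tau).\tag{9}$$

*Step 2: passing to the first harmonic.* Since the entries of $A_j$ are signs and $\|A_j\|\lesssim\sqrt M$,
$$\frac1M\Big\|\sum_jA_jv_j\Big\|_1\le\min\big\{\|v\|_1,\ C\sqrt K\|v\|_2\big\}.\tag{10}$$
Hence $Z=\sum_jA_j(P_j(\vartheta_j)-\mu_j)$ satisfies $\langle Z\rangle\lesssim G+\sqrt{KG}$.

Extend each phase continuously to $\mathbb R$ with $\delta=0$ outside $[0,\tau]$. Fix a Schwartz function $\chi$ whose Fourier transform $\int\chi(s)e^{-2\pi\mathrm ifs}ds$ equals one for $f\in[1,3/2]$ and vanishes outside $(1/2,2)$. We claim that, for each class user,
$$\big\|\chi*(P(\vartheta)-\mu)-\hat Pe^{2\pi\mathrm i\vartheta}\big\|_{L^2(\mathbb R)}\lesssim\|\delta\|_{L^2(\mathbb R)}.\tag{11}$$

To see this, let $H$ be a primitive of $P-\mu$. It is periodic and Lipschitz, and $(H(\vartheta))'=(P(\vartheta)-\mu)(f+\delta)$ almost everywhere. Up to an $L^2$ error of $C\|\delta\|_{L^2}$, the convolution in (11) therefore equals
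$$\frac1f\int\chi'(s)\,H(\vartheta(t-s))\,ds .$$
Now replace $\vartheta(t-s)$ by $\vartheta(t)-fs$. Their difference is $-\int_{t-s}^t\delta$, whose $L^2$ norm in $t$ is at most $|s|\,\|\delta\|_{L^2}$. So the replacement causes another error of at most $C\|\delta\|_{L^2}$. Integration by parts leaves
$$\int\chi(s)\big(P(\vartheta(t)-fs)-\mu\big)ds=\hat Pe^{2\pi\mathrm i\vartheta(t)},$$
because $\chi$ retains only the first harmonic. This proves (11).

Put $Z_1=\sum_j\hat P_jA_je^{2\pi\mathrm i\vartheta_j}$. Since $Z$ is bounded, $\langle\chi*Z\rangle\le C\langle Z\rangle+O(1/\tau)$. Together with (10) and (11), this gives
$$\langle Z_1\rangle\le C\big(G+\sqrt{KG}\big)+O(1/\tau).\tag{12}$$

*Step 3: slowly drifting phases cannot cancel.* On a window $[t_0,t_0+2K]$, let $v_j(s)=e^{2\pi\mathrm i(\vartheta_j(t_0+s)-f_js)}$. Then
$$Z_1(t_0+s)=\sum_j\hat P_jA_jv_j(s)e^{2\pi\mathrm if_js},\qquad\|v'(s)\|_2=2\pi\|\delta(t_0+s)\|_2 .$$
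Writing $v(s)=v(0)+\int_0^sv'$ and using Lemma 2, we obtain
$$\begin{aligned}\frac1{2KM}\int_{t_0}^{t_0+2K}\|Z_1\|_1\,dt&\ge\mathcal N(v(0))-\int_0^{2K}\mathcal N(v'(s))\,ds\\&\ge\frac{K^2}C-C\int_{t_0}^{t_0+2K}\|\delta\|_2\,dt .\end{aligned}$$
Averaging over the windows that partition $[0,\tau]$ gives $\langle Z_1\rangle\ge K^2/C-CK\sqrt G$.

Comparison with (12) yields $K^2\le C(G+K\sqrt G)+O(1/\tau)$. Hence $G\gtrsim K^2$ for all large $\tau$, uniformly over trajectories. Finally, take expectations in (9). A sum of lower limits is at most the lower limit of the sum, so $J\le J_R-K^2/C$. □

## V. A nearly matching policy for hard constraints

Consider a $(d,n)$-network with $d\le n$ that satisfies Assumption 1. We may suppose that $n$ exceeds a large constant, because the thresholds $\mu_k$ always satisfy (2) and give $\Delta\lesssim1$.

Split each $V_\ell$ into groups of between $n$ and $2n$ users. Treat each group as a link whose capacity is the sum of its users' $\mu_k$. This only tightens (2). Keeping the original thresholds $\bar x_k$, we may thus assume that
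$$n\le|V_\ell|\le2n,\qquad c_\ell=\sum_{k\in V_\ell}\mu_k,\qquad mn\le Nd.\tag{13}$$

We shall obtain the impulse times by minimizing a potential. The potential is small when the loads are heavily smoothed in time. The main task is to show that its minimum stays small as the smoothing is removed.

### A. Periodic plans and parking

Let $B\in[1,n]$ be a safety margin, to be chosen later. All constants are uniform in $B$. Put
$$I_k=\lceil(n+B)/T_k\rceil,\qquad T_k'=n/I_k .$$
Then $T_k'\gtrsim1$ and $B/n\lesssim1-T_k'/T_k\lesssim B/n$. The threshold policy with period $T_k'$ therefore has mean utility at least $\bar U_k(\bar x_k)-CB/n$. Its mean rate $\mu_k'$ satisfies
$$\sum_{k\in V_\ell}\mu_k'\le c_\ell-B/C.\tag{14}$$

Fix a positive constant $\bar\varepsilon\le\min_kT_k'/2$. A *plan* for a user is a sequence $(t_i)_{i\in\mathbb Z}$ with
$$t_{i+I}=t_i+n,\qquad\varepsilon_i:=t_{i+1}-t_i-T'\in[-\bar\varepsilon,\bar\varepsilon].$$
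Its trajectory is the $n$-periodic solution of (1) with these impulse times:
$$x(t)=X(t-o_i)\ \text{ on }(t_i,t_{i+1}],\qquad o_i=(1-\beta)\sum_{r\ge0}\beta^rt_{i-r}.\tag{15}$$

The level just before impulse $i$ is $y_i=y'+\sum_{r\ge0}\beta^r\varepsilon_{i-1-r}$, where $y'=T'/(1-\beta)$. In particular $y_i\in[y'/2,3y'/2]$. So there is a constant $\underline x>0$ such that $2\underline x\le x(t)\le C$ for all plans.

Over one period, $\sum_i(y_i-y')=0$ and $\sum_i(y_i-y')^2\lesssim\sum_i\varepsilon_i^2$. Telescoping and Taylor's formula then give
$$\int_0^nU(x)\,dt=\sum_{i=1}^I\int_{\beta y_i}^{y_i}U(X(y))\,dy\ge n\bar U(\bar x)-CB-C\sum_{i=1}^I\varepsilon_i^2.\tag{16}$$

Call $(j,j+1]$ *slot* $j$. A user can be *parked* at a low rate in chosen slots and afterwards returned to its plan.

**Lemma 3.** Fix a plan, a set $S\subseteq\mathbb Z_n$ and an initial rate. There is a policy for this user whose rate is at most $x(t)$ for all $t>0$, and at most $\underline x$ in every slot whose index modulo $n$ lies in $S$. Its mean utility is at least that of the plan minus $C|S|/n$.

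*Proof.* Define $\eta$ by $X(\eta)=\underline x$. To park on $(t',t'']$, first apply impulses at $t'$ until the level $y$ is at most $\beta\eta$, and put $o=t'-y$. Let $i$ be the first index with $o_i\ge t''+\eta$, and set
$$r=\Big\lceil\frac{o_i-o}{(1-\beta)\eta}\Big\rceil,\qquad u=\frac{o_i-o}{(1-\beta)r}.$$
Since $r\ge1/(1-\beta)$, we have $u\in[\beta\eta,\eta]$.

Apply $r$ further impulses, each when the level reaches $u$. Each increases $t-y(t)$ by $(1-\beta)u$, so afterwards $y(t)=t-o_i$. The level is thus at most $\eta$ until time $o_i+\eta\ge t''$. It stays below the planned level until $t_i$ and agrees with it just after $t_i$. Moreover, $t_i=o_{i-1}+y_i\le t''+C_1$ for a constant $C_1$.

Take the union of the parked slots in $(0,\infty)$ and the initial slot $(0,1]$, and fill all gaps of length at most $C_1$. Use the construction on each bounded component, and the threshold $\underline x$ on an unbounded component if there is one. After an initial transient, the level is at least $\beta^2\eta$, and the user is off its plan for a time of at most $(1+C_1)|S|$ per period. □

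### B. The potential

Let $\phi_s$ be the centred Gaussian density with variance $s$. To slot $j\in\{0,\dots,n-1\}$ attach the grid
$$\mathcal T_j=\{j+i/n:\ i=-1,0,\dots,n-2\}.$$
Given plans and parking sets $S_k$ for all users, define for $t\in\mathcal T_j$
$$L_\ell(t)=\sum_{k\in V_\ell:\,j\notin S_k}(x_k*\phi_s)(t)+\sum_{k\in V_\ell:\,j\in S_k}\underline x .$$
For a parameter $\theta\in[1/n,1]$, put
$$w_{\ell,t}=n^{-2}\exp\Big(\theta L_\ell(t)-\theta\sum_{k\in V_\ell}\mu_k'\Big),\qquad\psi(\varepsilon)=\varepsilon^2+\frac1n\cosh\frac{4\varepsilon\log n}{\bar\varepsilon},$$
$$\Psi=\sum_k\sum_{i=1}^{I_k}\psi(\varepsilon_{k,i})+\sum_k|S_k|+\sum_{\ell,t}w_{\ell,t}.$$
Let $\Psi^*(s)$ be the minimum of $\Psi$ over all plans and parking sets. It is attained, since plans modulo translation by $n$ form a compact set.

Every minimizer has two properties. First,
$$|\varepsilon_{k,i}|<\bar\varepsilon\quad\text{for all }k,i.\tag{17}$$
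Otherwise user $k$ contributes at least $n^3/2$ to the first two sums. Giving it equal gaps and parking it everywhere reduces this contribution to at most $n+C$, and increases no $w_{\ell,t}$.

Second,
$$\theta\sum_{\ell\ni k}\sum_{t\in\mathcal T_j}w_{\ell,t}\lesssim1\quad\text{whenever }j\notin S_k.\tag{18}$$
Indeed, adding $j$ to $S_k$ costs one and multiplies each of these weights by at most $e^{-\theta\underline x}$.

**Lemma 4.** There is a constant $C_2$ such that, if $B=C_2\theta^{-1}\log n\le n$, then
$$\Delta\lesssim\frac1n\Big(B+\frac{\Psi^*(n^{-4})}N\Big).$$

*Proof.* Take a minimizer for $s=n^{-4}$ and implement it by Lemma 3. For every link $\ell$ and every $t\in\mathcal T_j$,
$$L_\ell(t)\le\sum_{k\in V_\ell}\mu_k'+C\theta^{-1}\log n .$$
This follows from (18) if some user of the link is unparked in slot $j$, and from $\underline x\le\mu_k'$ otherwise.

For a time $u$ in slot $j$, choose $t\in\mathcal T_j$ with $u-t\in(1/n,2/n]$. Planned rates have bounded slope and jump only downwards. Hence $x_k(u)\le x_k(t')+C/n$ whenever $|t'-t|\le1/n$. The density $\phi_s$ has mass at most $n^{-2}$ outside $[-1/n,1/n]$, so $x_k(u)\le(x_k*\phi_s)(t)+C/n$.

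The actual load at time $u$ is therefore at most $L_\ell(t)+C$. By (14), the hard constraints hold if $C_2$ is large. The bound on $\Delta$ follows from (16) and Lemma 3. □

### C. Slowly varying vector colourings

We use the following result.

**Proposition 2** (Nikolov [14, Thm. 1.1]). If the columns of a real matrix $A$ have Euclidean norm at most one, there are unit vectors $u_v$ in a Euclidean space with $\|\sum_vA_{rv}u_v\|\le1$ for every row $r$.

In our application the columns are impulses, and consecutive impulses of one user must receive nearly equal vectors.

**Lemma 5.** Let $A$ be a real matrix with $R$ rows, whose columns are indexed by the vertices of disjoint cycles. Suppose that the submatrix of each cycle has operator norm at most one. For every $W\ge1$ there are unit vectors $z_i$ such that, for all rows $r$ and all vertices,
$$\Big\|\sum_iA_{ri}z_i\Big\|^2\le6W,\qquad\|z_{i+1}-z_i\|\lesssim\frac1W,\qquad\sum_i\|z_{i+1}-z_i\|^2\lesssim\frac RW .$$
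Here $i+1$ is the successor of $i$ on its cycle, and the constants are absolute.

*Proof.* Put $W_j=2^jW$. At scale $j$, cover each cycle by *windows* $\chi_v$ of two types. A cycle of length $I\le2W_j$ has a single window, of the first type, equal to one on that cycle. On a longer cycle, let $p=\lfloor I/W_j\rfloor$. The windows of the two types are then the individual arches of $|\cos(\pi pi/I)|$ and of $|\sin(\pi pi/I)|$.

Each window is nonzero at no more than $3W_j$ vertices. At each vertex at most one window of each type is nonzero. Also
$$\sum_v\chi_v(i)^2=1,\qquad\sum_v|\chi_v(i+1)-\chi_v(i)|\lesssim1/W_j.\tag{19}$$

We go through the scales $j=j_0,\dots,1,0$, where $j_0\ge1$ is so large that every cycle has a single window at scale $j_0$. Before each step we have unit vectors $z_i=(z_i^0,f_i)$, with scalars $f_i\ge0$, such that $\sum_iA_{ri}z_i^0=0$ for every row. Initially $z_i^0$ is empty and $f_i=1$.

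At scale $j$, form for each type the matrix with columns $A(f\chi_v)$, where $f\chi_v$ is the pointwise product. Choose vectors $u_v$ as follows, placing the two types in orthogonal spaces.

- If $j\ge1$, let $u_v$ be the orthogonal projection of the $v$th basis vector onto the kernel of this matrix. Then $\sum_v(A(f\chi_v))_r\,u_v=0$ for every row. For each type, $\sum_v(1-\|u_v\|^2)$ equals the rank, which is at most $R$.
- If $j=0$, the columns have squared norm at most $3W$. Proposition 2 gives unit vectors with $\|\sum_v(A(f\chi_v))_r\,u_v\|^2\le3W$ for each type and each row.

In both cases define
$$g_i=\Big(\sum_v\chi_v(i)u_v,\ \Big[\sum_v\chi_v(i)^2\big(1-\|u_v\|^2\big)\Big]^{1/2}\Big).$$
By (19), $g_i$ is a unit vector and $\|g_{i+1}-g_i\|\lesssim1/W_j$. Replace $z_i$ by $(z_i^0,f_ig_i)$, and take its last coordinate as the new $f_i$.

For $j\ge1$ this preserves the invariant, and the new scalars satisfy
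$$\sum_if_i^2\le6RW_j.\tag{20}$$
After the step $j=0$ the last coordinate vanishes, and the first assertion follows.

Each step increases $\|z_{i+1}-z_i\|^2$ by exactly $f_if_{i+1}\|g_{i+1}-g_i\|^2$, where $f$ is taken before the step. For $j=j_0$ this is zero. For $j<j_0$ it is at most $C/W_j^2$, and by (20) its sum over $i$ is at most $CRW_{j+1}/W_j^2\lesssim R/W_j$. Summing over $j$ proves the other two assertions. □

### D. Removing the smoothing

Write $\sigma=\sqrt s$ and $\rho=1+1/\sigma$.

**Lemma 6.** For all $s>0$ and $W\ge1$, every minimizer of $\Psi$ satisfies
$$-\frac{\partial\Psi}{\partial s}\lesssim\frac{\rho^2Nd\log n}W+\Big(\frac{\log^2n}{W^2}+\theta^2dW\rho^2\Big)\Psi .$$

*Proof.* We use three times the following consequence of unimodality. If the line is cut into intervals of a common length in $[1/\rho,1]$, then the suprema of $\phi_s$ over these intervals sum to at most $C\rho$. The same holds for $\phi_{2s}$.

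*Step 1: moving the impulses of one user.* Move $t_i$ with velocity $h_i$, where $h_{i+I}=h_i$. By (15), $o_i$ moves with velocity $\bar h_i=(1-\beta)\sum_{r\ge0}\beta^rh_{i-r}$. For a fixed smooth $n$-periodic function $\varphi$, let $\Phi=\int_0^nx\varphi\,dt$. Its first two directional derivatives are
$$\Phi'[h]=\sum_{i=1}^I\Big[(1-b)X(y_i)\varphi(t_i)h_i-\bar h_i\int_{t_i}^{t_{i+1}}X'(u-o_i)\varphi(u)\,du\Big],\tag{21}$$
$$\begin{aligned}\Phi''[h]=\sum_{i=1}^I\Big[&(1-b)X(y_i)\varphi'(t_i)h_i^2+\bar h_i^2\int_{t_i}^{t_{i+1}}X''(u-o_i)\varphi(u)\,du\\&+\varphi(t_i)X'(y_i)\big(h_i^2-2h_i\bar h_{i-1}\big)-\varphi(t_i)X'(\beta y_i)\big(h_i^2-2h_i\bar h_i\big)\Big].\end{aligned}\tag{22}$$

Suppose that $h_i$ is the inner product of a unit vector $z_i$ with a common standard Gaussian vector. Then $\mathbb Eh_i^2=1$, and
$$\sum_i|1-\mathbb Eh_ih_{i-r}|=\frac12\sum_i\|z_i-z_{i-r}\|^2\le\frac{r^2}2\sum_i\|z_{i+1}-z_i\|^2 .$$
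Compare the expectation of (22) with its value at $h\equiv1$. The terms containing $\varphi'$ agree. The weights defining $\bar h_i$ sum to one and decay geometrically, so the other terms give
$$\big|\mathbb E\Phi''[h]-\Phi''[\mathbf 1]\big|\lesssim\|\varphi\|_\infty\sum_i\|z_{i+1}-z_i\|^2.\tag{23}$$

By (21), $\Phi'[h]=\sum_ih_i\int\varphi\,d\nu_i$ for signed measures $\nu_i$ on $\mathbb R/n\mathbb Z$. Each $|\nu_i|$ has total mass at most $C$. Since impulses are at least $T'/2$ apart, $\sum_i|\nu_i|$ gives mass at most $C$ to each unit interval. The derivative of $(x*\phi_s)(t)$ with respect to $t_i$ is $(\nu_i*\phi_s)(t)$.

*Step 2: choosing the direction.* Divide each interval $[j-1/n,\,j+1-1/n)\supset\mathcal T_j$ into $\lceil1/\sigma\rceil$ equal cells. Their length lies between $1/\rho$ and $\min\{1,\sigma\}$. For a link $\ell$, a cell of slot $j$ with centre $t_*$, and an integer $r\ge0$, define
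$$A_{(\ell,t_*,r),(k,i)}=\mathbf 1\{k\in V_\ell,\ j\notin S_k\}\,\frac{(2\sigma)^r}{r!}\big(\nu_{k,i}*\phi_s^{(r)}\big)(t_*).$$

Cauchy's estimate on a circle of radius $4\sigma$ gives $(2\sigma)^r|\phi_s^{(r)}|/r!\lesssim2^{-r}\phi_{2s}$. Consequently, in the submatrix of one user, the absolute sum of a row of order $r$ is at most $C2^{-r}\rho$. Each absolute column sum is at most $Cd\rho$. By Schur's test, this submatrix has operator norm at most $C\sqrt d\,\rho$.

Keep the rows with $r<\lceil\log_2n\rceil$. By (13), there are at most $CNd\rho\log n$ of them. Apply Lemma 5 to the normalized matrix, with one cycle for each user, and let $h$ be the Gaussian direction associated with the resulting vectors $z_{k,i}$. Then
$$\|z_{k,i+1}-z_{k,i}\|\lesssim\frac1W,\qquad\mathcal D:=\sum_{k,i}\|z_{k,i+1}-z_{k,i}\|^2\lesssim\frac{Nd\rho\log n}W.\tag{24}$$

For a grid point $t$ in the cell with centre $t_*$, the Taylor series of the Gaussian density gives
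$$\sum_{k,i}\frac{\partial L_\ell(t)}{\partial t_{k,i}}\,z_{k,i}=\sum_{r\ge0}\Big(\frac{t-t_*}{2\sigma}\Big)^r\sum_{k,i}A_{(\ell,t_*,r),(k,i)}\,z_{k,i}.$$
The retained rows contribute at most $C\sqrt{dW}\rho$ in norm. The others contribute at most $Cn\rho\sum_{r\ge\log_2n}2^{-r}\lesssim\rho$. Hence the directional derivative of $L_\ell(t)$ satisfies
$$\mathbb E\big(L_\ell(t)'[h]\big)^2\lesssim dW\rho^2.\tag{25}$$

*Step 3: the second-order condition.* Keep the parking sets fixed. By (17), the minimizer is interior with respect to the impulse times, so $\mathbb E\Psi''[h]\ge0$. Explicitly,
$$0\le\sum_{k,i}\psi''(\varepsilon_{k,i})\|z_{k,i+1}-z_{k,i}\|^2+\theta^2\sum_{\ell,t}w_{\ell,t}\,\mathbb E\big(L_\ell(t)'[h]\big)^2+\theta\sum_{\ell,t}w_{\ell,t}\,\mathbb EL_\ell(t)''[h].$$

Since $\psi''\le2+C(\log n)^2\psi$, the first term is at most $2\mathcal D+C(\log n)^2W^{-2}\Psi$. By (25), the second is at most $C\theta^2dW\rho^2\Psi$.

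The third term equals $\sum_k\mathbb E\Phi_k''[h]$, where the test function $\varphi_k$ is the $n$-periodization of
$$u\mapsto\theta\sum_{j\notin S_k}\sum_{t\in\mathcal T_j}\sum_{\ell\ni k}w_{\ell,t}\,\phi_s(t-u),$$
with the weights held fixed. By (18), $\|\varphi_k\|_\infty\lesssim\rho$.

The direction $h\equiv1$ translates each trajectory in time, and $\partial_t^2\phi_s=2\partial_s\phi_s$. Therefore $\sum_k\Phi_k''[\mathbf 1]=2\,\partial\Psi/\partial s$. By (23), the third term is at most $2\,\partial\Psi/\partial s+C\rho\mathcal D$. Substituting (24) completes the proof. □

We can now prove the upper bound.

**Theorem 2.** Let $n\ge2$ and $1\le d\le n$. Every $(d,n)$-network satisfying Assumption 1 has, for every initial state,
$$\Delta\le\frac Cn\min\big\{d^{2/3}\log^{5/2}n,\ \sqrt n\,\log n\big\},$$
where $C$ depends only on $\alpha$ and $\Lambda$. A deterministic policy achieves this bound.

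*Proof.* Take
$$W=d^{1/3}\log^2n,\qquad\theta=(dW\log n)^{-1/2}=d^{-2/3}\log^{-3/2}n,$$
and let $B$ be as in Lemma 4. For large $n$ we have $\theta\ge1/n$ and $B\le n$.

Put $s_0=n^{-4}$ and $s_1=C_3\log n$. For plans with equal gaps and a large constant $C_3$, Fourier expansion gives $|x_k*\phi_{s_1}-\mu_k'|\le1/n$. With no parking, this shows that $\Psi^*(s_1)\lesssim N+m\lesssim N$.

The function $\Psi^*$ is Lipschitz on $[s_0,s_1]$, being the minimum of a uniformly Lipschitz family. Wherever it is differentiable, its derivative equals $\partial\Psi/\partial s$ at a minimizer. Lemma 6 therefore gives, almost everywhere,
$$-\frac{d\Psi^*}{ds}\lesssim\frac{\rho^2}{\log n}\big(\Psi^*+Nd^{2/3}\big).$$
Since $\int_{s_0}^{s_1}\rho^2ds\lesssim\log n$, Gronwall's inequality yields $\Psi^*(s_0)\lesssim Nd^{2/3}$. Lemma 4 gives the first bound.

For the second bound take $\theta=n^{-1/2}$ and the corresponding $B$. Use equal gaps, no parking, and an independent uniform time shift for each user. Hoeffding's lemma gives $\mathbb Ew_{\ell,t}\le n^{-2}e^{C\theta^2n}\lesssim n^{-2}$. Hence $\Psi^*(s_0)\lesssim N$, and Lemma 4 applies again. □

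Theorems 1 and 2 together give the following.

**Corollary 1.** Fix $\alpha$ and a sufficiently large $\Lambda$. For $d_0\le d\le n$, the supremum $\Delta^*(d,n)$ of $\Delta$ over all $(d,n)$-networks satisfying Assumption 1 obeys
$$\frac{\min\{d^{2/3},\sqrt n\}}n\ \lesssim\ \Delta^*(d,n)\ \lesssim\ \frac{\min\{d^{2/3},\sqrt n\}}n\,\log^{5/2}n .$$

Finally, we check that unequal periods are needed for the exponent $2/3$.

**Proposition 3.** In the setting of Theorem 2, suppose that all periods $T_k$ are equal. Then $\Delta\lesssim\sqrt d\,(\log n)^{3/2}/n$.

*Proof.* Take $\theta=(d\log n)^{-1/2}$ and $B$ as in Lemma 4. Choose the unit of time so that $T_k=1+B/n$. This changes $\Lambda$ by a factor bounded independently of $B$, and gives $I_k=n$ and $T_k'=1$.

Minimize $\Psi$ only over plans with equal gaps and over sets $S_k\in\{\emptyset,\mathbb Z_n\}$. The weights then have period one. Parking a user in all slots at once proves (18), so Lemma 4 remains valid.

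In Step 2 of Lemma 6, add up the columns of each user. The resulting rows repeat from slot to slot, so keep only those of one slot. The entries are at most $C\rho$ in absolute value, and the absolute column sums are at most $Cd\rho$. Each column thus has Euclidean norm at most $C\sqrt d\,\rho$.

Proposition 2 now supplies vectors $z_{k,i}=z_k$ for which $\mathcal D=0$ and (25) holds with $W=1$. The associated directions preserve equal gaps, so Step 3 gives $-\partial\Psi/\partial s\lesssim\rho^2\Psi/\log n$. As before, the minimum at $s_0$ is at most $CN$, and Lemma 4 finishes the proof. □

## VI. Conclusion and future research

For G-AIMD networks satisfying Assumption 1, with $d_0\le d\le n$, we have determined the worst-case cost of hard constraints up to a factor of order $\log^{5/2}n$. It is $d^{2/3}/n$ per user until $d$ reaches about $n^{3/4}$, and $1/\sqrt n$ from then on. The upper bound does not depend on the size of the network. The lower bound holds for identical users and for every policy, so the single-link order $1/n$ cannot hold uniformly over topologies.

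Three questions remain. First, we do not know whether the logarithmic factor can be removed. Second, our policy is centralized and is defined through a nonconvex minimization. We have not shown that it can be computed efficiently, or that a distributed index rule performs as well. Third, our bounds do not cover multiplicative increase ($\gamma_k=1$), or speeds and thresholds that range over many scales.
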